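# Exactly optimal quickest change detection for UAV-based sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unmanned aerial vehicle (UAV) patrols $M\ge2$ locations. It observes only the location over which it hovers, and observes nothing in flight. Abbas, Kumar and Chattopadhyay asked for the policy that minimizes the worst-case detection delay, given the local history, under false alarm and energy constraints, and proposed a heuristic called LS-CD. We solve this problem when each travel time exceeds a constant determined by the observation distributions and false alarms are required to be sufficiently rare. If monitoring continues after false alarms, an exactly optimal policy runs a CUSUM test with a head start on each visit and keeps no memory between visits. If monitoring ends at the first alarm, the same family is optimal to within $O(\log^4 r/r)$, where $r$ is the required average run length to false alarm. The locations may have different distributions. With zero travel time and sufficiently many identical streams, we also prove that the round-robin CUSUM rule, previously known to be optimal up to an additive constant, is exactly optimal for continued monitoring at every threshold.

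## I. Introduction

Surveillance and environmental monitoring often rely on one sensor to watch several places. For a single, fully observed stream, quickest change detection (QCD) has an exact theory. Lorden [1] posed the minimax problem and proved that Page's CUSUM rule [2] solves it asymptotically. Moustakides [3] proved that it does so exactly, and Ritov [4] gave a decision-theoretic proof.

When the observer must also choose where to look, the minimax results are asymptotic; see the survey [5]. Xu, Mei and Moustakides [6] showed that a round-robin CUSUM rule is optimal up to an additive constant when switching is instantaneous. Chaudhuri, Fellouris and Tajer [7] extended this rule to dependent channels, with delay conditioned on the history of the affected sources. First-order results are available for controlled sensing [8] and for switching costs [9]. In the related Bayesian search among infinitely many streams, CUSUM is exactly optimal when switching is free [10]. Ubl, Robinson and Hale [11] added switching costs to that search and tuned a negative lower threshold by Brownian approximations.

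A UAV loses both time and energy when it switches. Abbas, Kumar and Chattopadhyay [12] formulated this problem and bounded the performance of their LS-CD algorithm. They did not determine what the best policy is, or how well it performs.

Our contributions are as follows.

1. We solve the problem exactly under a long-run false alarm constraint (Theorem 1). The optimum over all randomized, history-dependent policies is attained in a family with three parameters per location.
2. For monitoring that ends at the first alarm, we show that this family is optimal up to a vanishing additive error (Theorem 2).
3. For identical locations, we give conditions under which round-robin routing is exactly optimal among all adaptive routes (Theorem 3). This covers the rule of [6].

To our knowledge, no earlier work establishes exact optimality, or optimality up to $o(1)$, for this problem. Several ingredients are borrowed. Weighting change points by the increments of a reflected likelihood ratio comes from [3], [4]. Choosing costs that make a given sequential probability ratio test (SPRT) optimal goes back to Wald and Wolfowitz [13]. Head starts for CUSUM are due to Lucas and Crosier [14], and a head start is equivalent to the negative lower threshold of [11]. The new step is to reflect at two levels, one while the UAV is present and one while it is away, and to find a potential that makes the resulting bound tight.

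Section II recalls the classical problem. Section III gives the model and the algorithm, and Section IV gives the results. Section V contains an example, and Section VI concludes. The proofs are in the appendices.

## II. Background

Let independent observations $Y_t$ have density $f$ before a change and $g$ after it. Put $Z_t=\log(g(Y_t)/f(Y_t))$ and $S_k=Z_1+\dots+Z_k$. We write $\mathbb P_\infty$ when all observations have density $f$, and $\mathbb P_0$ when all have density $g$.

Fix a threshold $\gamma\ge0$. For $v\in[0,\gamma]$, a *cycle from $v$* is the SPRT that stops at
$$\min\{k\ge1: v+S_k\notin(0,\gamma)\}$$
and raises an alarm if $v+S_k\ge\gamma$ at that time. CUSUM repeats cycles from $0$ until an alarm occurs. Its average run length (ARL) to false alarm is at least $e^\gamma$. Its worst-case average detection delay (WADD) is its mean run length under $\mathbb P_0$, which we denote by $c(\gamma)$.

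## III. System Model

The UAV follows the circuit $1\to2\to\dots\to M\to1$. The flight ending at location $l$ takes an integer number $\tau_l\ge1$ of slots, and $\Lambda=\sum_l\tau_l$. The setting of [12] is $M=2$ and $\tau_1=\tau_2$.

At time $0$ the UAV has just arrived at a location. On arrival, and after each slot of hovering, it may raise an alarm for its current location. It then either hovers for a slot and receives one observation, or begins the next flight. A visit may have zero length. A *policy* makes these decisions using the entire past and independent randomization. Hovering costs energy $E_s$ per slot, and flying costs $E_m\ge E_s$.

Observations are independent. Under $\mathbb P_\infty$, those at location $l$ have density $f_l$. Under $\mathbb P^l_\nu$, that density becomes $g_l$ from slot $\nu$ onward, and the other locations are unchanged. Throughout, we assume that $f_l$ and $g_l$ are mutually absolutely continuous and that their log-likelihood ratio has no atoms. No moment assumption is made.

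The *local history* $\mathcal I_{l,\nu}$ records which of the slots $1,\dots,\nu$ are spent hovering at $l$. It also records the observations at $l$ and the alarms for $l$ before slot $\nu$. Let $T_{l,\nu}$ be the first slot $t\ge\nu$ that ends with an alarm for $l$. Define
$$\mathrm{WADD}_l=\sup_{\nu\ge1}\operatorname{ess\,sup}\ \mathbb E^l_\nu[T_{l,\nu}-\nu+1\mid\mathcal I_{l,\nu}].\tag{1}$$

**Continued monitoring.** The false alarm rate (FAR) is the upper limit, as $t\to\infty$, of the expected number of alarms in $t$ slots under $\mathbb P_\infty$, divided by $t$. The energy rate is defined in the same way. For $\bar E>E_s$, the problem is
$$\min\ \max_l\mathrm{WADD}_l\quad\text{s.t.}\quad \mathrm{FAR}\le1/r,\quad\text{energy rate}\le\bar E.\tag{CP}$$

**A single alarm.** Here monitoring ends at a time $T\ge1$, possibly in flight, and the alarm counts for every location. The delay in (1) is replaced by $(T-\nu+1)^+$. The energy rate is the expected energy used up to $T$, divided by $\mathbb E_\infty T$. Problem (CP1) is (CP) with the false alarm constraint $r\le\mathbb E_\infty T<\infty$.

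*Remark 1.* The formulation in [12] has features of both problems. Its alarms are location-specific and its energy rate is a long-run average, but it constrains the time to the first false alarm. We therefore treat both. As in the definition of WADD in [12], we condition on the local history, and we make explicit that this history reveals a departure when it happens. The delay calculation in [12] also conditions on the statistic at the other location. Our lower bounds remain valid under that stronger conditioning, but we do not claim that they are then attained.

### A. The head-start algorithm: HS-CD

An HS-CD policy assigns to each location a *visit rule* $(w,\gamma,n)$. Here $0\le w<\gamma$, the number $n\ge0$ is real, and $w+n>0$.

*Location switching rule.* On arrival, draw $n'\in\{\lfloor n\rfloor,\lceil n\rceil\}$ with mean $n$. If $w>0$, run a cycle from $w$. Then run $n'$ cycles from $0$ and leave.

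*Change detection rule.* If a cycle reaches $\gamma$, raise an alarm and leave immediately.

LS-CD is the case $w=0$ with integer $n$. The case $n=0$ is one Wald SPRT per visit.

For a visit of length $N$, put
$$m=\mathbb E_\infty N,\qquad m^0=\mathbb E_0N,\qquad \alpha=\mathbb P_\infty(\text{alarm}),\qquad p=\mathbb P_0(\text{alarm}).$$
For an HS-CD policy, define
$$C=\Lambda+\sum_lm_l,\qquad K_l=C-m_l,\qquad J_l=\frac{K_l+m_l^0}{p_l}.\tag{2}$$
These are the mean lap time, the mean absence from $l$, and the mean delay of a change that occurs as the UAV leaves $l$. By the renewal reward theorem,
$$\mathrm{FAR}=\frac{\sum_l\alpha_l}{C},\qquad\text{energy rate}=E_s+(E_m-E_s)\frac{\Lambda}{C}.\tag{3}$$

For $K>0$, a visit rule is *balanced for $(K,J)$* if

- $Jp=K+m^0$, and
- $c(\gamma)\le J$, with equality if a visit can contain more than one cycle.

A policy is *balanced* if its rule at each $l$ is balanced for $(K_l,J_l)$. Thus the UAV restarts its test on site only if restarting and leaving give the same delay.

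## IV. Performance Analysis

In Subsections A–C we omit the index $l$ when only one location is involved.

### A. SPRT analysis

For $i\in\{0,\infty\}$, let $\mu_i(v)$ and $\psi_i(v)$ be the mean length and alarm probability of a cycle from $v$ under $\mathbb P_i$. Put $q_i=\mathbb P_i(Z>0)$.

**Lemma 1.** *The functions $\mu_i,\psi_i$ are continuous in $(v,\gamma)$. The function $c(\gamma)=\mu_0(0)/\psi_0(0)$ is continuous, nondecreasing and unbounded, with $c(0)=1/q_0$ and $c(\gamma)=O(\gamma)$ as $\gamma\to\infty$. Moreover, $\mu_0(v)\le c(\gamma)\psi_0(v)$.*

*Proof.* See Appendix A.

Fix $J>0$. Call $\gamma$ *$J$-admissible* if $\gamma=0$ or $c(\gamma)\le J$. For such $\gamma$, define
$$d(x)=\begin{cases}J,&0\le x\le1,\\ \mu_0(\log x)+J\,[1-\psi_0(\log x)],&1<x<e^\gamma,\\ 0,&\text{otherwise},\end{cases}\qquad H(x)=\int_0^xd(y)\,dy,$$
and
$$\kappa=H(e^\gamma),\qquad\theta=H(1)-1-\mathbb E_\infty H(e^Z),\qquad\eta(x)=Jx-H(x).$$
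Lemma 1 gives $0\le d\le J$. Hence $0\le H(x)\le\min(\kappa,Jx)$, $\kappa>0$ and $\theta\ge-1$. The function $\eta$ is nondecreasing and vanishes on $[0,1]$.

**Lemma 2.** *For $x\ge1$,*
$$H(x)\le x+\theta+\mathbb E_\infty H(xe^Z),\tag{4}$$
*with equality for $x\le e^\gamma$. For $0\le v\le\gamma$,*
$$e^v\,[J\psi_0(v)-\mu_0(v)]=\eta(e^v)+\theta\mu_\infty(v)+\kappa\psi_\infty(v).\tag{5}$$
*If $(w,\gamma,n)$ is balanced for $(K,J)$ and $h=e^w$, then*
$$\kappa\alpha=hK-\theta m-\eta(h).\tag{6}$$

*Proof.* See Appendix A.

### B. False alarm analysis

Every policy satisfies an inequality corresponding to (6).

**Lemma 3.** *Suppose a policy has $\mathrm{WADD}_l\le J_0\le J$. Over the first $t$ slots, let $A$, $O$ and $V$ be the expected numbers under $\mathbb P_\infty$ of alarms for $l$, hovering slots at $l$, and departures from $l$. Then*
$$t-O\le J_0(V+1).\tag{7}$$
*For every $J$-admissible $\gamma$ and every $h\in[1,e^\gamma]$,*
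$$\kappa(A+1)\ge\frac{J}{J_0}\,h\,(t-O)-\theta O-\eta(h)(V+1).\tag{8}$$
*These bounds do not depend on the route or the travel times.*

*Proof.* See Appendix B.

Call a nonnegative triple $(K,m,\alpha)$ *$J$-consistent* if
$$\kappa\alpha\ge hK-\theta m-\eta(h)\tag{9}$$
for every $J$-admissible $\gamma$ and every $h\in[1,e^\gamma]$. When $\alpha$ is small, these necessary conditions are also sufficient.

**Lemma 4.** *Let $(K,m,\alpha)$ be $J$-consistent, with $0<K\le J$ and $J\alpha<q_\infty K$. Then some visit rule is balanced for $(K,J)$, has mean length $m$ under $\mathbb P_\infty$, and has false alarm probability at most $\alpha$.*

*Proof.* See Appendix C.

### C. WADD analysis

The moment of departure need not be the worst change point. A long absence suggests that a test elsewhere has climbed high and will take a long time to finish. The next constant bounds this effect. Put
$$T^-=\min\{k\ge1:S_k\le0\},\qquad G_s(\beta)=\{0<S_k<\beta\text{ for }1\le k\le s\},$$
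and define
$$\tau^*=\sup_{s\ge0,\ \beta>0}\mathbb E_\infty[T^--s\mid G_s(\beta)],$$
omitting null events. Also let $\rho=\min_{0\le\xi\le1}\mathbb E_\infty e^{\xi Z}<1$.

**Lemma 5.** *The constant $\tau^*$ is finite. If $Z$ has a log-concave density under $\mathbb P_\infty$, then $\tau^*\le1/(1-\rho)$.*

*Proof.* See Appendix D.

**Lemma 6.** *Every visit rule satisfies, whenever $\mathbb P_\infty(N>s)>0$,*
$$\mathbb E_\infty[N-s\mid N>s]\le m+\tau^*+\frac{1}{1-\alpha}\left(\alpha m+\frac{\sqrt{\alpha m}}{1-\sqrt\rho}\right).$$

**Lemma 7.** *Suppose a balanced policy satisfies*
$$\mathbb E_\infty[N_l-s\mid N_l>s]\le m_l+\tau_l\quad\text{for all }l\text{ and }s.\tag{10}$$
*Then $\mathrm{WADD}_l=J_l$. The upper bound still holds if the conditioning also includes the whole flight path through slot $\nu$ and all earlier alarms.*

*Proofs.* See Appendix E.

### D. Optimality of HS-CD

**Theorem 1.** *Suppose $\tau_l>\tau_l^*$ for every $l$. There is an $\varepsilon>0$, depending only on the observation distributions, with the following properties.*

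*(a) Let any policy have $\mathrm{FAR}\le1/r$ and $\mathrm{WADD}_l\le J_l\le\varepsilon\sqrt r$ for every $l$. Then some balanced HS-CD policy has $\mathrm{WADD}_l=J_l$ for every $l$, no larger energy rate, and no larger false alarm rate at any location.*

*(b) If the value of (CP) is below $\varepsilon\sqrt r$, which holds for all sufficiently large $r$, then a balanced HS-CD policy attains it. The value is*
$$\min\left\{\max_l\frac{K_l+m_l^0}{p_l}\ :\ \sum_l\alpha_l\le\frac Cr,\quad E_s+(E_m-E_s)\frac\Lambda C\le\bar E\right\},\tag{11}$$
*where the minimum is over balanced choices of $(w_l,\gamma_l,n_l)_{l\le M}$.*

*Proof.* See Appendix F.

In particular, nothing is gained by remembering evidence between visits, interrupting a promising test to check elsewhere, or varying the thresholds over time.

**Theorem 2.** *Suppose $\tau_l>\tau_l^*$ for every $l$. There is an $\varepsilon_1>0$, depending only on $M$ and the distributions, with the following property. Let a single-alarm policy have $r\le\mathbb E_\infty T<\infty$ and $\max_l\mathrm{WADD}_l\le J$, where $J^3\le\varepsilon_1r$. Then some balanced HS-CD policy, started at any location and stopped at its first alarm, has no smaller ARL, no larger energy rate, and*
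$$\max_l\mathrm{WADD}_l\le J+\frac{33MJ^4}{r}.$$
*Consequently, HS-CD solves (CP1) to within $O(\log^4r/r)$ as $r\to\infty$.*

*Proof.* See Appendix G.

**Theorem 3.** *Consider continued monitoring of locations with the same pair $(f,g)$.*

*(a) Allow flights between any two locations, chosen adaptively. Suppose every flight takes at least $\tau>\tau^*$ slots, and some circuit through all locations has every leg equal to $\tau$. For all sufficiently large $r$, (CP) is solved by following this circuit with the same balanced visit rule everywhere.*

*(b) Suppose switching takes no time and $M\ge1+10(\tau^*)^2$. For every $\gamma>0$, the round-robin CUSUM rule, which runs one cycle from $0$ at each location in turn, minimizes $\max_l\mathrm{WADD}_l$ among all policies with no larger FAR.*

*Proof.* See Appendix H.

## V. Example

For $f=\mathcal N(0,1)$ and $g=\mathcal N(\mu,1)$, Lemma 5 gives $\tau^*\le(1-e^{-\mu^2/8})^{-1}$. The experiments in [12] use $\mu=2$ and $\tau=3$. There $\tau^*<2.55$, so Theorems 1 and 2 apply for all sufficiently large $r$. With their values $E_s=1$, $E_m=4$ and $\bar E=3$, the energy constraint in (11) is $m_1+m_2\ge3$. We have not determined whether their choice $r=500$ is large enough. For the same densities, Theorem 3(b) applies at every threshold once $M\ge66$.

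## VI. Conclusion

Adding a head start to LS-CD and randomizing its cycle count gives a family that contains an exact solution of the UAV detection problem under continued monitoring. The family also solves the single-alarm problem up to a vanishing error. Our results leave open flights no longer than $\tau^*$, apart from Theorem 3(b), as well as conditioning on the data from all locations and free routing in a general metric.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Since $S_k$ has no atoms, the length and outcome of a cycle are almost surely locally constant in $(v,\gamma)$. Cycle lengths have geometric tails, uniformly for bounded $\gamma$. Dominated convergence gives continuity.

Wald's identity gives $c=\mu_0(0)/\psi_0(0)$. The CUSUM run length increases to infinity with $\gamma$. It is at most the passage time of $S_k$ over $\gamma$, whose $\mathbb P_0$-mean is $O(\gamma)$.

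CUSUM started at $v$ stops no later than CUSUM started at $0$. Hence $\mu_0(v)+[1-\psi_0(v)]c\le c$, which is the last assertion. ∎

*Lemma 2.* A change of variable and of measure gives
$$\mathbb E_\infty H(xe^Z)=\int_0^x\mathbb E_0\,d(ye^Z)\,dy.$$
By the definition of $\theta$,
$$x+\theta+\mathbb E_\infty H(xe^Z)-H(x)=\int_1^x\big[1+\mathbb E_0\,d(ye^Z)-d(y)\big]\,dy.$$
The integrand vanishes on $(1,e^\gamma)$, by conditioning on the first observation of a cycle. It is positive above $e^\gamma$. This proves (4).

Let $T$ be the length of a cycle from $v$, and put $x=e^v$. Optional stopping and a change of measure give
$$\begin{aligned}H(x)&=\mathbb E_\infty\Big[\sum_{k=0}^{T-1}(xe^{S_k}+\theta)+H(xe^{S_T})\Big]\\&=x\mu_0(v)+\theta\mu_\infty(v)+\kappa\psi_\infty(v)+Jx[1-\psi_0(v)].\end{aligned}$$
This is (5).

Now consider a balanced rule, so that $K=Jp-m^0$. If $w>0$, cycles from $0$ occur only when $c(\gamma)=J$. In that case (5) gives
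$$J\psi_0(0)-\mu_0(0)=0=\theta\mu_\infty(0)+\kappa\psi_\infty(0).\tag{12}$$
These cycles therefore contribute nothing to $Jp-m^0$ or to $\theta m+\kappa\alpha$, and (6) is (5) at $v=w$.

If $w=0$, then $K>0$ forces $c(\gamma)<J$, and hence $n\le1$. Multiplying (5) at $v=0$ by $n$ gives (6). ∎

## Appendix B: Proof of Lemma 3

Call a slot *present* if the UAV hovers at $l$ during it, and *absent* otherwise. Set $b_s=1$ in present slots and $b_s=h$ in absent slots. Starting from $R_0=0$, define
$$X_s=\max(R_{s-1},b_s),\qquad a_s=X_s-R_{s-1},\qquad R_s=X_sL_s\,\mathbf 1\{\text{slot }s\text{ ends with no alarm for }l\}.$$
Here $L_s$ is the likelihood ratio of the observation in a present slot, and $L_s=1$ in an absent slot. The variable $a_s\in[0,h]$ is $\mathcal I_{l,s}$-measurable, and
$$X_s=\sum_{\nu\le s}a_\nu\,\mathbf 1\{T_{l,\nu}\ge s\}\prod_{k=\nu}^{s-1}L_k.$$
Change measure in each term and use (1). Since $\mathbb P^l_\nu$ and $\mathbb P_\infty$ agree on $\mathcal I_{l,\nu}$,
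$$\sum_{s\le t}\mathbb E_\infty X_s\le\sum_{\nu\le t}\mathbb E^l_\nu[a_\nu(T_{l,\nu}-\nu+1)]\le J_0\sum_{\nu\le t}\mathbb E_\infty a_\nu.\tag{13}$$

An absent slot can have $a_s>0$ only if it is the first slot or immediately follows a departure from $l$. The expected number of such slots is at most $V+1$.

The same construction works with levels $0$ and $1$ in place of $1$ and $h$. The left side of (13) is then at least $t-O$, and the right side is at most $J_0(V+1)$. This proves (7).

Return to the levels $1$ and $h$, and follow the changes in $H$.

- Raising $R_{s-1}$ to $X_s$ in a present slot increases $H$ by $Ja_s$.
- In an absent slot, it increases $H$ by at least $Ja_s-\eta(h)\mathbf 1\{a_s>0\}$.
- By (4), an observation changes $H$ by at least $-X_s-\theta$ in conditional mean.
- An alarm decreases $H$ by at most $\kappa$.

Summing over slots gives
$$\kappa\ge\mathbb E_\infty H(R_t)\ge J\sum_{s\le t}\mathbb E_\infty a_s-\mathbb E_\infty\sum_{\text{present}}X_s-\theta O-\eta(h)(V+1)-\kappa A.$$
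Apply (13), and use $J\ge J_0$ and $X_s\ge h$ in absent slots. This gives (8). ∎

## Appendix C: Proof of Lemma 4

At $\gamma=0$ we have $\kappa=J$ and $\theta=J(q_0-q_\infty)-1$. Inequality (9) gives $\theta m\ge K-J\alpha>0$. Thus $\theta>0$ at $\gamma=0$, and in particular $J>c(0)$. Choose $\bar\gamma>0$ with $c(\bar\gamma)=J$.

For $(\gamma,s)\in[0,\bar\gamma]\times[0,3]$, consider the following test.

- If $s\le1$, run a cycle from $0$ with probability $s$, and otherwise leave.
- If $1\le s\le2$, run a cycle from $(s-1)\gamma$.
- If $s\ge2$, raise an alarm without sampling with probability $s-2$, and otherwise run a cycle from $\gamma$.

Mark its operating characteristics with tildes, and put $D(\gamma,s)=\tilde m^0+J(1-\tilde p)$. This function is continuous, with $D(\gamma,0)=J$ and $D(\gamma,3)=0$.

It is also nonincreasing in $s$. On $[0,1]$ this follows from $c(\gamma)\le J$, and on $[2,3]$ it is immediate. On $[1,2]$, run two cycles on the same observations until one ends. Either the lower cycle exits below and has remaining cost $J$, or the upper cycle exits above and has remaining cost $0$. All remaining expected costs lie in $[0,J]$, so the upper cycle costs no more.

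The set $\Gamma=\{D=J-K\}$ is therefore compact, and its section at each $\gamma$ is a nonempty interval. It follows that $\Gamma$ is connected.

At each point of $\Gamma$,
$$\kappa\tilde\alpha=hK-\theta\tilde m-\eta(h),$$
where $h$ is $1$, $e^{(s-1)\gamma}$ or $e^\gamma$ in the three cases. This follows from (5) by taking mixtures, using $Je^\gamma=\eta(e^\gamma)+\kappa$ for an alarm without sampling. Subtracting from (9) gives
$$\kappa(\alpha-\tilde\alpha)\ge\theta(\tilde m-m).\tag{14}$$

At a point of $\Gamma$ with $\gamma=0$, we have $\tilde\alpha\ge q_\infty\tilde p\ge q_\infty K/J>\alpha$. Since $\theta>0$ there, (14) gives $\tilde m<m$. If some point of $\Gamma$ has $\tilde m\ge m$, connectedness now gives a test with $\tilde m=m$.

Otherwise, take a point of $\Gamma$ with $\gamma=\bar\gamma$. It has $s>1$, because $D(\bar\gamma,s)=J$ for $s\le1$. When this test raises no alarm, follow it by $n$ cycles from $0$, randomized as in HS-CD. By (12), we have $\theta<0$, and both $D=J-K$ and (14) are preserved. As $n\to\infty$, $\tilde\alpha\to1>\alpha$, so (14) eventually forces $\tilde m>m$. By continuity, some $n$ gives $\tilde m=m$.

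In either case, (14) yields $\tilde\alpha\le\alpha<q_\infty$. This excludes $\gamma=0$, as shown above. It also excludes $s\ge2$, where $\tilde\alpha\ge q_\infty$. Finally, $K>0$ excludes $s=0$. The test is thus an HS-CD visit rule, and it is balanced for $(K,J)$. ∎

## Appendix D: Proof of Lemma 5

For $y\ge0$, let $U(y)=\mathbb E_\infty\min\{k\ge1:y+S_k\le0\}$. Let $\xi\in(0,1)$ attain $\rho$. The function $U$ is nondecreasing, and
$$U(y)\le\sum_{k\ge0}\min(1,e^{\xi y}\rho^k)\lesssim1+y.$$
Here and below, implicit constants depend only on $(f,g)$. We must bound $\mathbb E_\infty[U(S_s)\mid G_s(\beta)]$.

*The log-concave case.* The likelihood ratio order is preserved by adding an independent log-concave variable, and by conditioning on $(0,\infty)$ [15]. Conditioning further on $(-\infty,\beta)$ lowers a law in this order. By induction, the law of $S_s$ given $G_s(\beta)$ lies below its law given $T^->s$, and the latter increases with $s$.

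The ratios $\mathbb P_\infty(T^->s+1)/\mathbb P_\infty(T^->s)$ are therefore nondecreasing. Since $\mathbb P_\infty(T^->s)\le\rho^s$, all of them are at most $\rho$. Hence
$$\mathbb E_\infty[U(S_s)\mid G_s(\beta)]\le\mathbb E_\infty[T^--s\mid T^->s]\le\frac1{1-\rho}.$$

*The general case.* Let $Q$ tilt each increment by $e^{\xi Z}/\rho$. Under $Q$, the increments have mean zero, finite variance $\sigma^2$ and no atoms. We use Donsker's theorem and three facts about such walks.

- **(F1)** [16] We have $Q(T^->k)\asymp k^{-1/2}$, and $Q(\min_{i\le k}S_i>-y)\lesssim(1+y)k^{-1/2}$ for $y\ge0$.
- **(F2)** [17] Given $T^->k$, the diffusively rescaled path converges weakly to the Brownian meander.
- **(F3)** [18] Uniformly in $x$, $\sigma\sqrt k\,Q(x<S_k\le x+1)=\varphi(x/(\sigma\sqrt k))+o(1)$, where $\varphi$ is the standard normal density.

Write $G_s=G_s(\beta)$ and $\ell=\min(\beta,\sqrt s)$. The required bound is immediate for bounded $\beta$. For bounded $s$ and large $\beta$, it holds because $\mathbb P_\infty(G_s)$ is bounded below and $\mathbb E_\infty S_s^+<\infty$. So assume that $\ell$ is large. Put $k=\lfloor\ell^2/3\rfloor$, and split the increments into blocks of lengths $j=s-2k\ge k$, $k$ and $k$. Let $B=(\ell/4,3\ell/4)$.

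*First block.* We claim that
$$Q(G_j,\ S_j\in B)\gtrsim Q(G_j).\tag{15}$$
For $k\le j\le2k$, (F2) gives this with some constant $b\in(0,1/2]$. If $j>2k$, then $\ell=\beta$, and we use induction in steps of $k$.

At a fixed positive time, Brownian motion killed outside $(0,1)$ has transition density comparable to $\sin(\pi x)\sin(\pi y)$. Donsker's theorem therefore gives constants $b_1,b_2>0$ such that, for each fixed $\delta\le1/4$ and all large $\beta$, the following hold over $k$ steps.

- From any point of $[\delta\beta,(1-\delta)\beta]$, the walk stays in $(0,\beta)$ and ends in $B$ with probability at least $b_1\delta$.
- From any point, it stays in $(0,\beta)$ and ends outside $[\delta\beta,(1-\delta)\beta]$ with probability at most $b_2\delta^2$.

Fix $\delta\le\min(1/4,bb_1/b_2)$. Suppose $[\delta\beta,(1-\delta)\beta]$ has conditional probability at least $b$ at one time, given survival. Then $k$ steps later it has conditional probability at least $1/2\ge b$, and $B$ has conditional probability at least $bb_1\delta$. This proves (15).

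*Middle block.* For every $x\in B$ and every unit interval $I\subset B$,
$$Q(x+S_i\in(0,\ell)\text{ for all }i\le k,\ x+S_k\in I)\gtrsim k^{-1/2}.\tag{16}$$
To see this, let $k'=\lfloor\zeta k\rfloor$ for a small fixed $\zeta$. With probability bounded below, the walk stays in $(0,\ell)$ for $k-k'$ steps and ends within $\sqrt{k'}$ of I. From there, (F3) gives probability $\gtrsim1/\sqrt{k'}$ of ending in $I$, with a constant independent of $\zeta$.

If such a final segment leaves $(0,\ell)$, then its first half moves at least $\ell/5$ from its start, or its second half moves at least $\ell/5$ from its end. Apply Kolmogorov's inequality to that half and (F3) to the other. These paths have total probability $\lesssim\zeta/\sqrt{k'}$. Taking $\zeta$ small proves (16).

*Last block.* The variables $S_i'=S_{s-i}-S_s$, $i\le k$, form a mean-zero walk independent of the first two blocks. On $G_s\cap\{y<S_s\le y+1\}$, this walk stays above $-y-1$. Given the first and last blocks, the sum of the middle block must also lie in a specified unit interval. By (F1) and (F3),
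$$Q(G_s,\ y<S_s\le y+1)\lesssim(1+y)\,Q(G_j)/k.$$

Conversely, by (F1) and (F2), with probability $\gtrsim k^{-1/2}$ the walk $S'$ stays in $(0,\ell/2)$ and ends above $\ell/4$. Use (15), and then (16) with $I=(S_k',S_k'+1)$, to obtain
$$Q(G_s,\ S_s\le1)\gtrsim Q(G_j)/k.$$
Consequently,
$$\mathbb E_\infty[1+S_s\mid G_s]=\frac{\mathbb E_Q[(1+S_s)e^{-\xi S_s};G_s]}{\mathbb E_Q[e^{-\xi S_s};G_s]}\lesssim\sum_{y=0}^\infty(1+y)^2e^{-\xi y}<\infty.$$
This bound is uniform in $s$ and $\beta$. ∎

## Appendix E: Proofs of Lemmas 6 and 7

*Lemma 6.* Let $N^\circ\ge N$ be the length of the visit when the upper threshold is ignored. Its mean is
$$m^\circ=U(w)\mathbf 1\{w>0\}+nU(0).$$
We first show that $\mathbb E_\infty[N^\circ-s\mid N>s]\le\tau^*+m^\circ$.

Suppose slot $s+1$ belongs to a cycle from $0$. Condition on $n'$ and on the earlier cycles. The elapsed part of the current cycle is then conditioned on an event $G_i(\gamma)$, so its mean remaining length is at most $\tau^*$. At most $\lceil n\rceil-1\le n$ cycles follow.

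Suppose instead that slot $s+1$ belongs to the cycle from $w$. Condition on the time $j$ of the minimum of $S_0,\dots,S_s$, and on the path up to $j$. The later increments are conditioned exactly on $G_{s-j}(\gamma-w-S_j)$. The mean remaining time to fall to $S_j$ or below is thus at most $\tau^*$. The statistic is then at most $w$, so the rest of the visit has mean at most $m^\circ$.

It remains to compare $m^\circ$ with $m$. After an alarm, continue the current cycle until its statistic is at or below its starting value. The time this takes is at most the number of positive partial sums of that cycle's walk. For a cycle with alarm probability $\psi$, its expected contribution is at most
$$\sum_{k\ge1}\min(\psi,\rho^k)\le\frac{\sqrt\psi}{1-\sqrt\rho}.$$
The expected number of cycles in a visit is at most $m$, and the expected number of alarms is $\alpha$. By Cauchy–Schwarz, these contributions total at most $\sqrt{\alpha m}/(1-\sqrt\rho)$. The remainder of the visit again has mean at most $m^\circ$. Thus
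$$m^\circ\le m+\frac{\sqrt{\alpha m}}{1-\sqrt\rho}+\alpha m^\circ,$$
and rearranging completes the proof. ∎

*Lemma 7.* After a change at $l$, each visit to $l$ detects it with probability $p_l$, independently of earlier visits. By Wald's identity, the mean delay from a departure is $J_l$, and the mean delay from an arrival is $J_l-K_l$. Hence $\mathrm{WADD}_l\ge J_l$.

Suppose the change occurs while the UAV hovers at $l$, and condition on the full state of the visit. By Lemma 1 and $c(\gamma_l)\le J_l$,
$$\mu_0(v)+[1-\psi_0(v)]J_l\le J_l\quad\text{for every }v.$$
Backward induction over the remaining cycles bounds the delay by $J_l$.

If the UAV is in flight, its mean time to reach $l$ is at most $K_l$. If it is hovering at $j\ne l$, the enlarged history reveals only that $N_j>s$ for the current visit, for a known $s$. By (10), the rest of that visit has mean at most $m_j+\tau_j$. Since $K_l$ includes both this visit and the flight into $j$, the mean time to reach $l$ is again at most $K_l$. In both cases the delay is at most $K_l+(J_l-K_l)=J_l$. ∎

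## Appendix F: Proof of Theorem 1

*(a)* Put $\bar J=\max_lJ_l$. Choose horizons $t\to\infty$ along which $A_l/t\to a_l$ and $O_l/t\to o_l$ for every $l$. Define $\sigma$ by $\Lambda\sigma=1-\sum_lo_l$. Successive departures from $l$ are separated by $\Lambda$ flight slots, so $V_l/t\to\sigma$.

By (7), $1-o_l\le J_l\sigma$. Adding this for two locations gives $\sigma\ge1/(2\bar J)$. Set
$$C=1/\sigma,\qquad m_l=o_lC,\qquad\alpha_l=a_lC,\qquad K_l=C-m_l.$$
Then $C=\Lambda+\sum_lm_l\le2\bar J$ and $2\le K_l\le J_l$. By (8), each triple $(K_l,m_l,\alpha_l)$ is $J_l$-consistent. Since $\alpha_l\le2\bar J/r$,
$$\alpha_l\le\varepsilon^2,\qquad J_l\alpha_l\le2\varepsilon^2,\qquad m_l\alpha_l\le4\varepsilon^2.\tag{17}$$

For small $\varepsilon$, Lemma 4 supplies a rule at each location. These rules have mean lengths $m_l$, so together they produce the mean absences $K_l$ and form a balanced policy. By (3), its false alarm rates and energy rate are no larger than those of the original policy.

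Because $\tau_l$ is an integer, $\tau_l-\tau_l^*\ge\lfloor\tau_l^*\rfloor+1-\tau_l^*>0$. Lemma 6 and (17) therefore give (10), for an $\varepsilon$ depending only on the distributions. Lemma 7 gives $\mathrm{WADD}_l=J_l$.

*(b)* First consider a schedule that hovers for a fixed number of slots on each visit, large enough to meet the energy constraint. Run CUSUM with threshold $\log r$ on each location's observations, restarting it after alarms. This policy is feasible and has delay $O(\log r)$. So the value $J^*$ of (CP) is below $\varepsilon\sqrt r$ for large $r$.

Take feasible policies with delays $J^{(i)}\downarrow J^*$. Form their triples as in (a), with every $J_l$ equal to $J^{(i)}$, and pass to a convergent subsequence. Every $J^*$-admissible threshold is $J^{(i)}$-admissible, and $\kappa,\theta,\eta$ are continuous in $J$. The limiting triples are therefore $J^*$-consistent. They also satisfy $2\le K_l\le J^*$, the bounds (17), and both constraints in (11). The construction in (a) gives a feasible balanced policy with delay $J^*$.

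Finally, a balanced policy with a smaller objective in (11) would have $C\le K_1+K_2<2J^*$. It would then satisfy (17) and (10), so its actual delay would be below $J^*$. This is impossible, which proves (11). ∎

## Appendix G: Proof of Theorem 2

All expectations are under $\mathbb P_\infty$. Put $\Delta=33MJ^4/r$ and $J'=J+\Delta$. Note that $J\ge1$. Take $\varepsilon_1$ small enough that $J'\le2J$ and $r\ge12J$.

*Step 1: mean visit lengths.* Let $O_l$ be the expected hovering time at $l$, and let $\Lambda\lambda$ be the expected flight time, both up to $T$. Run the construction of Appendix B until $T$, with $X_s=a_s=0$ afterward. Inequality (13) still holds, and its sums are finite because $\mathbb ET<\infty$.

There are on average at most $\lambda+1$ departures from each location. As in (7), $\mathbb ET-O_l\le J(\lambda+2)$. Adding this for two locations shows that $\lambda\ge\mathbb ET/(3J)\ge4$. Define
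$$C=\frac{\mathbb ET}{\lambda}\le3J,\qquad\delta=\frac{C}{\lambda-1}\le\frac{4J}\lambda,$$
$$m_l=\frac{O_l}\lambda+\delta\,\mathbf 1\{l=1\},\qquad K_l=\Lambda+\sum_{j\ne l}m_j.$$
Since $\Delta\ge11MJ^3/\lambda$, we have $K_l\le J+6J/\lambda\le J'$.

*Step 2: constructing the policy.* Form the potential at $l$ using $J'$, any $J'$-admissible $\gamma$, and any $h\in[1,e^\gamma]$. Let $R_l$ be the statistic at time $T$, before the alarm resets it, and put
$$B_l=\mathbb E\sum_{s\le T,\ s\text{ absent}}(X_s/h-1).$$
Repeating the summation in Appendix B, and keeping this excess, gives
$$\mathbb EH(R_l)\ge h(1+\Delta/J)(\mathbb ET-O_l)+hB_l-\theta O_l-\eta(h)(\lambda+2).$$
We have $\mathbb ET-O_l\ge\Lambda\lambda\ge M\lambda$, so $(\Delta/J)(\mathbb ET-O_l)\ge11M^2J^2$. Also $2\eta(h)\le4Jh$. Since $\theta\ge-1$, the adjustment by $\delta$ increases $\lambda(hK_l-\theta m_l)$ by at most $h\lambda\delta\le4Jh$. Therefore
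$$\mathbb EH(R_l)\ge\lambda\,[hK_l-\theta m_l-\eta(h)]+h\,(B_l+11M^2J^2-8J).\tag{18}$$

As $H\le\kappa$, the triple $(K_l,m_l,1/\lambda)$ is $J'$-consistent. Both $J'/\lambda$ and $m_l/\lambda$ are at most $12J^2/r$. For small $\varepsilon_1$, Lemmas 4, 6 and 7 give a balanced policy with mean visit lengths $m_l$, delay $J'$, and $\alpha_l\le1/\lambda$.

*Step 3: sharing the alarm among locations.* We strengthen the last bound to $\sum_l\alpha_l\le1/\lambda$. From now on, form each statistic of the original policy using $\gamma_l$ and $h_l=e^{w_l}$ from the rule just constructed. Let $u_l=(R_l/h_l-1)^+$.

Consider the running value of $u_l$. Reflection does not change it, since both reflection levels are at most $h_l$. An observation at $l$ increases its conditional mean by at most $1$, and leaves every other $u_j$ unchanged. Summing the increments of the product and applying Fatou's lemma gives
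$$\mathbb E[u_lu_j]\le B_l+B_j\qquad(l\ne j).$$
Put $y_l=B_l+8M^2J^2$, and let $I$ be an index maximizing $u_l/y_l$. On $\{I=j\}$ we have $u_l^2\le u_lu_j\,y_l/y_j$. Hence, for $j\ne l$,
$$\mathbb E[u_l;I=j]\le\sqrt{(y_l+y_j)y_l/y_j}=y_l\sqrt{1/y_l+1/y_j}\le\frac{y_l}{2MJ}.$$
Use $H\le\kappa$ on $\{I=l\}$, and $H(R_l)\le2Jh_l(1+u_l)$ elsewhere. This gives
$$\mathbb EH(R_l)\le\kappa\,\mathbb P(I=l)+h_l\,(2J+B_l+8M^2J^2).$$
By (6), the first term on the right of (18) is $\lambda\kappa\alpha_l$. Since $3M^2J^2\ge10J$, the two bounds imply $\lambda\alpha_l\le\mathbb P(I=l)$. Summing over $l$ proves the claim.

*Step 4: stopping the new policy.* Its laps are independent and identically distributed. Each has mean length $C'=C\lambda/(\lambda-1)$ and contains an alarm with probability $\bar\alpha\le1/\lambda$. The part of a lap after its first alarm has mean at most $C'$. By Wald's identity, from any starting location,
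$$\mathrm{ARL}\ge C'/\bar\alpha-C'\ge C/\bar\alpha\ge\mathbb ET.$$
The expected flight time is at most $\Lambda/\bar\alpha$. The fraction of time in flight is thus at most $\Lambda/C$, which is its value for the original policy. The last assertion of Lemma 7 bounds the single-alarm delay by $J'$.

Finally, the fixed schedule of Appendix F, with threshold $\log r$ and long enough visits, is also feasible for (CP1). Indeed, the sum of the locations' Shiryaev–Roberts statistics grows in mean by at most one per slot and is at least $r$ at the first alarm, so the ARL is at least $r$. Hence the value of (CP1) is $O(\log r)$, which gives the stated error. ∎

## Appendix H: Proof of Theorem 3

*(a)* Let a policy have delay at most $J$ at every location. Along a sequence of horizons, let its total hovering fraction tend to $o$ and its total alarm rate tend to $a$. Put $\sigma=(1-o)/(M\tau)$. Every flight takes at least $\tau$ slots, so the total departure rate is at most $M\sigma$.

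Averaging (7) over the locations gives $1-o/M\le J\sigma$. Set
$$C=1/\sigma\le2J,\qquad m=oC/M,\qquad\alpha=aC/M,\qquad K=C-m=M\tau+(M-1)m.$$
Then $K\le J$. Averaging (8), and using $\eta\ge0$, shows that $(K,m,\alpha)$ is $J$-consistent. The rest of Appendix F applies to this single triple, with the resulting rule used at every location of the circuit.

*(b)* Write $\mu=\mu_\infty(0)$, so that $1\le\mu\le\tau^*$. Round-robin CUSUM has false alarm rate $\psi_\infty(0)/\mu$. Its delay from a departure is
$$J=\frac{(M-1)\mu+\mu_0(0)}{\psi_0(0)}\ge c(\gamma).$$
By (5), $\kappa\psi_\infty(0)/\mu=M-1-\theta$.

Suppose another policy has delay at most $J_0<J$ at every location. Sum (8) over the locations with $h=1$, for which $\eta(h)=0$. Since $\sum_lO_l\le t$ and $\theta\ge-1$,
$$\kappa\,\mathrm{FAR}\ge(M-1)J/J_0-\theta>M-1-\theta.$$
That policy therefore has a strictly larger false alarm rate.

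It remains to show that round-robin CUSUM has WADD equal to $J$. An absence consists of $i\le M-1$ independent cycles, with $i<M-1$ possible only before the first visit. Let $D$ be its length. As in Lemma 7, it suffices to prove
$$\mathbb E_\infty[D-s\mid D>s]\le(M-1)\mu.\tag{19}$$
Let $I$ be the index of the cycle running in slot $s+1$. Given $I$ and the start of that cycle, the mean remaining time is at most $\tau^*+(i-I)\mu$. This proves (19) if $i\le M-1-\tau^*$. If $s<i$, then $D>s$ surely, and (19) is immediate.

In the remaining case, $s\ge i\ge9(\tau^*)^2\ge3k\tau^*$, where $k=\lceil2\tau^*\rceil$. Let $z$ be the probability that $k$ cycles last more than $s$ slots. Markov's inequality gives $z\le1/3$. Considering three disjoint groups of $k$ cycles gives
$$\mathbb P_\infty(D>s)\ge1-(1-z)^3\ge2z.$$
Thus $\mathbb P_\infty(I\le k\mid D>s)\le1/2$, and $\mathbb E_\infty[I\mid D>s]\ge k/2\ge\tau^*$. The mean remaining time is at most $\tau^*+(i-\tau^*)\mu\le i\mu$, which proves (19). ∎

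## References

[1] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, pp. 1897–1908, 1971.

[2] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, pp. 100–115, 1954.

[3] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *Ann. Statist.*, vol. 14, pp. 1379–1387, 1986.

[4] Y. Ritov, "Decision theoretic optimality of the CUSUM procedure," *Ann. Statist.*, vol. 18, pp. 1464–1469, 1990.

[5] T. Halme and V. Koivunen, "Multi-stream quickest change detection: Foundations and recent advances," arXiv:2604.18008, 2026.

[6] Q. Xu, Y. Mei and G. V. Moustakides, "Optimum multi-stream sequential change-point detection with sampling control," *IEEE Trans. Inf. Theory*, vol. 67, pp. 7627–7636, 2021.

[7] A. Chaudhuri, G. Fellouris and A. Tajer, "Round robin active sequential change detection for dependent multi-channel data," arXiv:2403.16297, 2024.

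[8] V. V. Veeravalli, G. Fellouris and G. V. Moustakides, "Quickest change detection with controlled sensing," arXiv:2310.17223, 2023.

[9] T. S. Lau and W. P. Tay, "Asymptotically optimal sampling policy for quickest change detection with observation-switching cost," arXiv:1912.11693, 2019.

[10] L. Lai, H. V. Poor, Y. Xin and G. Georgiadis, "Quickest search over multiple sequences," *IEEE Trans. Inf. Theory*, vol. 57, pp. 5375–5386, 2011.

[11] M. Ubl, B. D. Robinson and M. T. Hale, "Anomaly search over many sequences with switching costs," arXiv:2303.09647, 2023.

[12] S. Abbas, A. Kumar and A. Chattopadhyay, "Quickest change detection for UAV-based sensing," arXiv:2504.07493, 2025.

[13] A. Wald and J. Wolfowitz, "Optimum character of the sequential probability ratio test," *Ann. Math. Statist.*, vol. 19, pp. 326–339, 1948.

[14] J. M. Lucas and R. B. Crosier, "Fast initial response for CUSUM quality-control schemes: Give your CUSUM a head start," *Technometrics*, vol. 24, pp. 199–205, 1982.

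[15] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.

[16] M. V. Kozlov, "On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment," *Theory Probab. Appl.*, vol. 21, pp. 791–804, 1976.

[17] E. Bolthausen, "On a functional central limit theorem for random walks conditioned to stay positive," *Ann. Probab.*, vol. 4, pp. 480–485, 1976.

[18] C. Stone, "A local limit theorem for nonlattice multi-dimensional distribution functions," *Ann. Math. Statist.*, vol. 36, pp. 546–551, 1965.
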